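\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\W}{W^{1,\infty}(I)}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title{A comparison proof of the forward--backward formula\\
for minimum-time velocity planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle has to cover a given path as fast as possible, with bounds on its
squared speed and on the derivative of the squared speed along the path.
Consolini, Laurini, Locatelli and Minari proved that the pointwise minimum of
the solutions of a forward and a backward differential equation decides whether
this problem is feasible and, when it is, solves it. We give a short proof of
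their theorem, including existence and uniqueness for the two equations. It
rests on the fundamental theorem of calculus and on the vanishing of the
derivative at an interior minimum. The proof applies to every Lipschitz upper
bound on the squared speed and to all bounded measurable bounds
$\alpha^-\le\alpha^+$ on its derivative, so the Riemann integrability hypothesis
of the original theorem is not needed.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Velocity planning, minimum-time
problems, differential inequalities

\section{Introduction}

The motion of a vehicle is often planned in two stages: a collision-free path is
chosen first, and the speed along it is chosen afterwards~\cite{KZ}. This paper
concerns the second stage, when the goal is to minimize the travel time under
limits on speed and on tangential and normal acceleration.

Classical methods assemble the optimal profile from arcs of extreme acceleration
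and deceleration (see, for instance, \cite{BDG,SY,VT}). Reference~\cite{Ver}
takes the squared speed as the unknown and obtains a convex problem. After
discretization of the path, the algorithms of~\cite{CLMP,PP} compute a speed
profile by sweeping the grid once in each direction.

The result that we reprove is due to Consolini, Laurini, Locatelli and
Minari~\cite[Theorem~3.1]{CLLM}, and involves no discretization. One integrates a
differential equation forward from the start of the path and another one backward
from its end. The problem is feasible exactly when the pointwise minimum of the
two solutions respects the lower speed bound, and this minimum is then the
optimal squared speed.

The proof in~\cite{CLLM} is the only earlier one known to
us.\footnote{Numbering and comparisons refer to the arXiv version
of~\cite{CLLM}.} It consists of nine propositions. It introduces a hemi-metric
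and three auxiliary operators on a complete lattice of functions, describes the
feasible profiles as fixed points, and applies the Knaster--Tarski theorem. The
auxiliary operators are matched with the differential equations by computing
difference quotients of an infimum, under a Riemann integrability hypothesis.
Existence and uniqueness for the equations are quoted from Filippov's theory of
discontinuous right-hand sides~\cite{Fil}.

Two other results are close. Spasojevic, Murali and Karaman~\cite[Theorem~3]{SMK}
show with Dini derivatives that the supremum of a nonempty family of feasible
profiles is feasible. Their acceleration bounds are continuous and may depend on
the speed. They go on to prove, with the help of a comparison lemma, that a
discretized algorithm converges; they do not derive the formula of~\cite{CLLM}.
For constant symmetric bounds, the optimal profile is the greatest minorant of
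the upper bound with a given Lipschitz constant, which has a classical expression
as an infimum of cones (see~\cite{McS,AE}). The hemi-metric construction
of~\cite{CLLM} extends that expression.

{\bf Statement of contribution:}
The contribution is a proof that works with the two differential equations
themselves.
\begin{itemize}
\item The acceleration constraints are read off the equations. Where the two
solutions differ, the smaller one is strictly below the speed limit, so its slope
is one of the two extreme admissible slopes. Where they agree, their slopes agree
almost everywhere, and each equation supplies one of the two required
inequalities. This observation takes the place of the hemi-metric, its triangle
inequality and the whole fixed point argument.
\item A single comparison gives both optimality and uniqueness for the equations,
and existence is checked without computing any difference quotient. Filippov's
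theory and the Riemann integrability hypothesis are thus avoided. We need only a
Lipschitz upper bound on the squared speed and bounded measurable bounds
$\alpha^-\le\alpha^+$ on its slope.
\end{itemize}
The tools are not new. The comparison is the standard one for differential
inequalities (see~\cite{Wal}). The function used for existence is given by
Skorokhod's reflection formula~\cite{Sko}, and is the function denoted by
$\bar F(\mu)$ in~\cite{CLLM}. The idea of obtaining optimality from a greatest
feasible profile is taken from~\cite{CLMP,CLLM}.

\emph{Notation}:
We set $I=[0,s_f]$, with $s_f>0$, and identify $\W$ with the Lipschitz functions
on $I$. Such a function is differentiable almost everywhere (a.e.) and is an
indefinite integral of its derivative. The symbols $\wedge$, $\vee$ and $\le$
stand for the pointwise minimum, maximum and order, and $\{f<g\}$ abbreviates
$\{x\in I: f(x)<g(x)\}$. Relations that involve derivatives or $\alpha^\pm$ are
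meant a.e.

\emph{Paper organization}:
The problem is stated in Section~\ref{sec_formulation} and the theorem in
Section~\ref{sec_main}. Two examples are worked out in Section~\ref{sec_ex}.
Section~\ref{sec_proofs} contains the complete proof.

\section{Problem formulation}
\label{sec_formulation}

Consider a path of length $s_f$, and let $k(s)$ be its curvature and $v(s)\ge0$
the speed of the vehicle at arc length $s$. In terms of $w=v^2$, the tangential
acceleration is $w'/2$, the normal acceleration is $kw$, and the travel time is
\begin{equation}
\label{eq_time}
\int_0^{s_f} w(s)^{-1/2}\,ds .
\end{equation}
Speed limits $0\le v^-\le v\le v^+$ and a limit $|k|w\le\beta$ on the normal
acceleration confine $w$ between $\mu^-=(v^-)^2$ and
$\mu^+=(v^+)^2\wedge(\beta/|k|)$, where $\beta/0=+\infty$. Limits on the
tangential acceleration confine $w'$. As in~\cite{CLLM}, we therefore study
\begin{subequations}
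\label{eq_problem}
\begin{align}
\min_{w\in\W}\quad &\Psi(w)\\
&\mu^-\le w\le\mu^+, \label{eq_speed}\\
&\alpha^-\le w'\le\alpha^+. \label{eq_acc}
\end{align}
\end{subequations}
The data $\mu^\pm,\alpha^\pm$ are bounded measurable functions on $I$. The
objective $\Psi$ takes values in $\Real\cup\{+\infty\}$ and is order reversing on
the feasible set: $w_1\le w_2$ implies $\Psi(w_1)\ge\Psi(w_2)$. The travel
time~\eqref{eq_time} is the main example.

\section{Main Results}
\label{sec_main}

For $\mu\in\W$, the forward and backward equations of~\cite{CLLM} are
\begin{align}
\phi'&=
\begin{cases}
\alpha^+\wedge\mu' & \text{on } \{\phi\ge\mu\},\\
\alpha^+ & \text{on } \{\phi<\mu\},
\end{cases}
& \phi(0)&=\mu(0), \label{eq_F}\\[1ex]
\psi'&=
\begin{cases}
\alpha^-\vee\mu' & \text{on } \{\psi\ge\mu\},\\
\alpha^- & \text{on } \{\psi<\mu\},
\end{cases}
& \psi(s_f)&=\mu(s_f). \label{eq_B}
\end{align}
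Each has exactly one solution in $\W$, as Proposition~\ref{prop_FB} will show.
The \emph{forward}, \emph{backward} and \emph{meet} operators are
\[
F(\mu)=\phi,\qquad B(\mu)=\psi,\qquad M(\mu)=F(\mu)\wedge B(\mu).
\]

\begin{thrm}
\label{thm_main}
Suppose that $\mu^+\in\W$ and $\alpha^-\le\alpha^+$, and set $w^*=M(\mu^+)$.
\begin{enumerate}
\item[i.] Problem~\eqref{eq_problem} has a feasible function if and only if
$w^*\ge\mu^-$.
\item[ii.] In that case $w^*$ is the greatest feasible function, and it is optimal.
\end{enumerate}
\end{thrm}

Both parts are deduced from Proposition~\ref{prop_M} at the end of
Section~\ref{sec_proofs}.

Theorem~3.1 of~\cite{CLLM} is the case in which, in addition, $\mu^-\ge0$,
$\alpha^-\le0\le\alpha^+$, and $\mu^+$ lies in the class $\mathcal Q$ of those
$\mu\in\W$ for which both functions $\sgn(\mu'-\alpha^\pm)$ are Riemann
integrable.

\begin{rmrk}
Constraint (5b) of~\cite{CLLM} is printed with $\mu^-<w$, whereas constraint (1b)
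and the proofs there use the weak inequality, as we do. The proof below also
covers the strict version, with $w^*>\mu^-$ in part~\textit{i}, and the version in
which both of these inequalities are required only a.e.
\end{rmrk}

\begin{rmrk}
A general $\Psi$, such as a constant, can have other minimizers. Since $w^*$ is
the greatest feasible function, it is the only minimizer if $\Psi$ is strictly
order reversing, or if $\Psi$ is the travel time and $\Psi(w^*)$ is finite.
\end{rmrk}

\section{Examples}
\label{sec_ex}

In the first example, $s_f=3$, $\alpha^-=-2$, $\alpha^+=1$, and the middle third
of the path has a low speed limit. The upper bound and the solutions
of~\eqref{eq_F} and~\eqref{eq_B} are
\[
\begin{array}{c|ccc}
 & 0\le s\le1 & 1\le s\le2 & 2\le s\le3\\ \hline
\mu^+ & 4-3s & 1 & 3s-5\\
F(\mu^+) & 4-3s & 1 & s-1\\
B(\mu^+) & 3-2s & 1 & 3s-5\\
w^* & 3-2s & 1 & s-1
\end{array}
\]
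The three columns illustrate the three cases in the proof of
Proposition~\ref{prop_M}. The vehicle brakes fully where $B(\mu^+)$ is the smaller
solution, follows both solutions where they agree, and accelerates fully where
$F(\mu^+)$ is the smaller one. With $\mu^-(s)=c\,((s-2)\vee0)$ and $c\ge0$, the
problem is feasible exactly for $c\le2$, although $\mu^-\le\mu^+$ holds up to
$c=4$.

The second example lies outside $\mathcal Q$. Take $s_f=1$, $\alpha^\pm=\pm1$,
$\mu^-=0$ and $\mu^+(s)=1+s+\int_0^s\mathbf 1_C$, where $C\subset I$ is a Cantor
set of positive measure. Then $\sgn((\mu^+)'-\alpha^+)=\mathbf 1_C$ a.e., so this
function is discontinuous at almost every point of $C$.
Theorem~\ref{thm_main} still applies: $F(\mu^+)(s)=1+s$ and $B(\mu^+)=\mu^+$, and
therefore $w^*(s)=1+s$ is optimal.

\section{Proofs}
\label{sec_proofs}

We begin with two facts from calculus.

\begin{prpstn}
\label{prop_calc}
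Let $f,g\in\W$.
\begin{enumerate}
\item[i.] If $f(0)\le g(0)$ and $f'\le g'$ a.e.\ on $\{f>g\}$, then $f\le g$.
\item[ii.] If $f\le g$, then $f'=g'$ a.e.\ on $\{f=g\}$.
\end{enumerate}
\end{prpstn}

\begin{proof}
\textit{i.} Given $x\in I$, let $y$ be the last point of $[0,x]$ at which
$f\le g$. Then $f>g$ on $(y,x]$, so
$(f-g)(x)=(f-g)(y)+\int_y^x(f'-g')\le0$.

\textit{ii.} Every point of $\{f=g\}$ minimizes $g-f$. Hence $(g-f)'$ vanishes at
each such point of $(0,s_f)$ at which it exists.
\end{proof}

Each of the two equations deals with one of the two inequalities
in~\eqref{eq_acc}.

\begin{prpstn}
\label{prop_FB}
Let $\mu\in\W$.
\begin{enumerate}
\item[i.] Equation~\eqref{eq_F} has exactly one solution in $\W$. It is the
greatest $w\in\W$ with $w\le\mu$ and $w'\le\alpha^+$.
\item[ii.] Equation~\eqref{eq_B} has exactly one solution in $\W$. It is the
greatest $w\in\W$ with $w\le\mu$ and $w'\ge\alpha^-$.
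\end{enumerate}
\end{prpstn}

\begin{proof}
\textit{i.} Let $\phi$ be any solution. By~\eqref{eq_F}, $\phi'\le\alpha^+$. Also
$\phi'\le\mu'$ on $\{\phi>\mu\}$, so $\phi\le\mu$ by
Proposition~\ref{prop_calc}.\textit{i}. Now let $w\le\mu$ and $w'\le\alpha^+$.
Then $w(0)\le\phi(0)$, and on $\{w>\phi\}$ we have $\phi<\mu$, hence
$w'\le\alpha^+=\phi'$. The same proposition gives $w\le\phi$. Thus any solution
is the greatest function in the statement, and there is at most one.

For existence, set
\[
a(x)=\int_0^x\alpha^+,\qquad g=\mu-a,\qquad
m(x)=\min_{0\le y\le x}g(y),\qquad \phi=a+m .
\]
The function $m$ is non-increasing. It is Lipschitz, being the minimum over
$y\in I$ of the functions $x\mapsto g(x\wedge y)$, which have a common Lipschitz
constant. So $\phi\in\W$, $\phi(0)=\mu(0)$, $\phi\le\mu$ and $\phi'\le\alpha^+$.
We check the two lines of~\eqref{eq_F}.
\begin{itemize}
\item On $\{\phi=\mu\}$, Proposition~\ref{prop_calc}.\textit{ii} gives
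$\mu'=\phi'\le\alpha^+$, so $\phi'=\alpha^+\wedge\mu'$.
\item If $\phi(x)<\mu(x)$, then $g(x)>m(x)$. By continuity $g>m(x)$ near $x$, so
$m$ is constant near $x$. Hence $\phi'=\alpha^+$ on $\{\phi<\mu\}$.
\end{itemize}

\textit{ii.} The substitution $x\mapsto s_f-x$ changes the sign of derivatives and
turns this statement into part~\textit{i}, with $\mu(s_f-x)$ and
$-\alpha^-(s_f-x)$ in place of $\mu(x)$ and $\alpha^+(x)$.
\end{proof}

The minimum of the two solutions satisfies both inequalities at once.

\begin{prpstn}
\label{prop_M}
If $\mu\in\W$ and $\alpha^-\le\alpha^+$, then $M(\mu)$ is the greatest $w\in\W$
with $w\le\mu$ and $\alpha^-\le w'\le\alpha^+$.
\end{prpstn}

\begin{proof}
Write $\phi=F(\mu)$, $\psi=B(\mu)$ and $u=\phi\wedge\psi\in\W$. By
Proposition~\ref{prop_FB}, $\phi$ and $\psi$ lie below $\mu$ and above every $w$
as in the statement, and so does $u$. It remains to bound $u'$. By
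Proposition~\ref{prop_calc}.\textit{ii}, $u'=\phi'$ on $\{u=\phi\}$ and
$u'=\psi'$ on $\{u=\psi\}$. Therefore~\eqref{eq_F} and~\eqref{eq_B} give, a.e.,
\begin{align*}
&\text{on }\{\phi<\psi\}: && \phi<\mu,\ \text{ so }\ u'=\phi'=\alpha^+;\\
&\text{on }\{\psi<\phi\}: && \psi<\mu,\ \text{ so }\ u'=\psi'=\alpha^-;\\
&\text{on }\{\phi=\psi\}: && \alpha^-\le\psi'=u'=\phi'\le\alpha^+ .
\end{align*}
In all three cases $\alpha^-\le u'\le\alpha^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_M}, $w^*$ satisfies every constraint except possibly
$w^*\ge\mu^-$, so it is feasible when this inequality holds. Conversely, if $w$ is
feasible, the same proposition gives $\mu^-\le w\le w^*$. Then $w^*$ is feasible
and $\Psi(w^*)\le\Psi(w)$.
\end{proof}

\begin{rmrk}
We have required~\eqref{eq_F} and~\eqref{eq_B} to hold a.e., as
in~\cite[Proposition~5.9]{CLLM}. Solutions in the sense of Filippov give the same
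operators. Indeed, that notion only relaxes~\eqref{eq_F} on $\{\phi=\mu\}$, to
$\alpha^+\wedge\mu'\le\phi'\le\alpha^+$, and on this set the uniqueness argument
of Proposition~\ref{prop_FB} uses nothing but $\phi'\le\alpha^+$. The backward
equation is symmetric.
\end{rmrk}

\end{document}
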